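# Fastest minimal contagious sets in random cubic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bootstrap percolation a vertex becomes active once enough of its neighbours are active. We ask how quickly a contagious set of minimal or nearly minimal size can activate a random cubic graph on $N$ vertices, with threshold 2. For sets of size $N/4+m/2$ with $1\le m=o(N)$, we prove that with high probability the optimal time is
$$\Big\lceil \log_2\Big(\frac{3N}{8m}\ln\frac Nm\Big)+o(1)\Big\rceil .$$
This includes the exactly minimal sets, for which $m$ is 1 or 2. When $N\to\infty$ at a fixed deadline $T$, and then $T\to\infty$, the minimal density is $\frac14+\big(\frac{3\ln2}{16}+o(1)\big)T2^{-T}$. The cavity method had predicted a correction of order $2^{-T}$, which is therefore too small by a factor of order $T$. A lower bound likewise rules out the predicted order $3^{-T}$ for degree 4 and threshold 3. We also prove that on random regular graphs of any fixed degree at least 3, with any threshold, the cost of a deadline vanishes as $T\to\infty$.

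## I. Introduction

Bootstrap percolation [1] is a simple model of irreversible spreading on a graph. Some vertices, the seeds, are active at the start, and any other vertex becomes active when it has sufficiently many active neighbours. A set of seeds is contagious if it eventually activates every vertex. The search for small contagious sets is a standard optimization problem, motivated in part by viral marketing [2].

In such applications time matters as well as size. The trade-off between the two has been studied on structured networks [3] and from the point of view of complexity [4]. On the square grid, the slowest contagious sets of minimal size have been investigated [5].

For random regular graphs, Guggiola and Semerjian [6], following [7], imposed a deadline $T$ and computed the minimal density of seeds by the cavity method. For cubic graphs with threshold 2 their values tend to $1/4$. This agrees with the theorem of Bau, Wormald and Zhou [8] that the minimal size is $\lceil (N+2)/4\rceil$ with high probability (see also [9]). For degree 4 and threshold 3 their values tend to $1/3$, which has since been confirmed as the minimal density without a deadline [10, 11]. They predicted corrections of order $2^{-T}$ and $3^{-T}$ to these limits, and conjectured that the limits of large time and large size commute for all thresholds. The rigorous works just quoted do not address the activation time.

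This paper asks the inverse question, which does not seem to have been considered: *among the contagious sets of exactly minimal size, how fast is the fastest one?* For a random cubic graph we determine this time up to two consecutive values. It differs by a bounded amount from the diameter of the graph, which is $\log_2(N\ln N)+O(1)$ [12]. The same proof gives the trade-off between size and time near the optimum, and shows that the predicted order $2^{-T}$ is incorrect.

The lower bound comes from a covering problem. It combines the growth of neighbourhoods, as in [12], with the logarithmic loss familiar from dominating sets of random regular graphs [13]. The upper bound is a construction showing that this covering problem is asymptotically the only obstruction. It encodes contagious sets by orientations with odd out-degrees. Fixing parities along a connected subgraph is a classical device, going back to Kotzig's decomposition of graphs into paths of length two, and acyclic orientations with parity constraints are studied in [14]. The new task here is to bound the length of all directed paths, to within one step of the optimum.

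The paper is organized as follows. Section II gives the definitions and the results. Section III proves the lower bound and Section IV presents the construction. Section V treats arbitrary thresholds, and Section VI lists open problems. The most technical step of the construction is proved in the Appendix.

## II. Definitions and main results

### A. Definition of the dynamics

Let $G$ be a graph on $N$ vertices, regular of degree $d=k+1\ge3$, and let $l$ be the threshold. At time 0 the active vertices form a set $S$. A vertex is active at time $t+1$ if, at time $t$, it was active or had at least $l$ active neighbours. We call $S$ *contagious within time $T$* if all vertices are active at time $T$.

Let $\theta_{\min}(G,T)$ be the least value of $|S|/N$ over such sets, and let $\theta_{\min}(G)$ be the same minimum without a deadline. For a uniformly random $d$-regular graph, we denote by $\theta^-_{\min}(k,l,T)$ and $\theta^+_{\min}(k,l,T)$ the lower and upper limits of $\mathbb E\,\theta_{\min}(G,T)$ as $N\to\infty$. "With high probability" (w.h.p.) means with probability tending to 1 in this limit.

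### B. Equivalence with a forest problem and bounds

Suppose that $l=k$. A vertex then stays inactive as long as it has two inactive neighbours. Each step removes the leaves and isolated vertices of the inactive graph. Hence $S$ is contagious within time $T$ if and only if $G-S$ is a forest whose trees have diameter at most $2T-1$.

Let $c(S)$ be the number of these trees and $e(S)$ the number of edges inside $S$. Counting edges gives
$$k|S|-\frac{k-1}{2}N=c(S)+e(S). \tag{1}$$
We call this number the *excess* of $S$. In a cubic graph a set of excess $m$ has size $N/4+m/2$, so that $m\equiv N/2 \pmod 2$. The least possible excess is 1 if $N\equiv2\pmod 4$, and 2 if $N\equiv 0\pmod 4$.

In a cubic graph each tree has at most $2^{T+1}-2$ vertices, and (1) gives
$$\theta_{\min}(G,T)\ge\frac14+\frac{3}{2^{T+4}-12}. \tag{2}$$
This bound is attained by some graphs of arbitrarily large girth. Take three trees of maximal size, join corresponding free half-edges to a common seed, and pass to a cover of large girth. A better lower bound must therefore use more than the local tree structure.

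### C. Main results

For a cubic graph with threshold 2, let $T_{\min}(G,m)$ be the least time within which some set of size $N/4+m/2$ is contagious.

**Theorem 1.** *Let $G$ be a uniformly random cubic graph, with threshold 2. Let $1\le m=o(N)$ with $m\equiv N/2\pmod 2$, and put*
$$t=\log_2\Big(\frac{3N}{8m}\ln\frac Nm\Big).$$
*For every $\delta>0$, w.h.p. $\lceil t-\delta\rceil\le T_{\min}(G,m)\le\lceil t+\delta\rceil$.*

Thus the fastest minimal contagious set takes $\lceil\log_2(\frac38N\ln N)+o(1)\rceil$ steps if $N\equiv2\pmod4$. It takes $\lceil\log_2(\frac3{16}N\ln N)+o(1)\rceil$ steps if $N\equiv0\pmod 4$.

**Theorem 2.** *As $T\to\infty$,*
$$\theta^\pm_{\min}(2,2,T)=\frac14+\Big(\frac{3\ln2}{16}+o(1)\Big)\,T\,2^{-T}.$$
*Moreover, for every fixed $k\ge2$,*
$$\theta^-_{\min}(k,k,T)\ge\frac{k-1}{2k}+\Big(\frac{(k^2-1)\ln k}{4k^2}-o(1)\Big)\,T\,k^{-T}.$$

The cases $k=2$ and $k=3$ contradict the orders $2^{-T}$ and $3^{-T}$ stated in Sec. IV B 1 of [6].

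**Theorem 3.** *For all $k\ge2$, $l\ge 1$ and $\varepsilon>0$ there is a $T$ such that a uniformly random $(k+1)$-regular graph w.h.p. satisfies $\theta_{\min}(G,T)\le\theta_{\min}(G)+\varepsilon$.*

Consequently $\theta^\mp_{\min}(k,l,T)$ converge, as $T\to\infty$, to the lower and upper limits of $\mathbb E\,\theta_{\min}(G)$. This is the exchange of limits conjectured in [6]. We do not prove that the lower and upper limits coincide in general.

### D. Reminder on the pairing model

In the pairing model each of $n$ vertices carries $d$ half-edges, and these are matched uniformly at random. Loops and double edges count as cycles. We use the following standard facts, for fixed $d\ge3$ [15–17].

* **(F1)** The multigraph is simple with probability bounded away from zero, and it is then uniformly distributed.
* **(F2)** For each $\kappa>0$ there is a $\gamma>0$ such that w.h.p. every set of $s$ vertices, $1\le s\le\gamma n$, spans fewer than $(1+\kappa)s$ edges. In particular, for any fixed size bound, w.h.p. no connected subgraph within that bound contains two cycles.
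* **(F3)** For fixed $L$, w.h.p. only $o(n)$ edges lie on cycles of length at most $L$.
* **(F4)** There is a $c_0>0$ such that w.h.p. at least $c_0|W|$ edges leave every set $W$ with $|W|\le n/2$.
* **(F5)** A *switching* replaces two pairs by two other pairs on the same four half-edges. A function that changes by $O(1)$ under each switching is w.h.p. within $o(n)$ of its mean.

## III. A covering obstruction

**Proposition 1.** *Let $l=k\ge2$ and $0<\delta<1$. There is an $\varepsilon_0>0$ with the following property. If the integers $m=m(N)$ and $T=T(N)$ satisfy $1\le m\le\varepsilon_0N$ and*
$$\frac{4k^{T+1}}{k^2-1}\,m\le(1-\delta)\,N\ln\frac Nm, \tag{3}$$
*then w.h.p. no set of excess at most $m$ is contagious within time $T$.*

*Proof.* We may take for $T$ the largest integer satisfying (3). Suppose that such a set $S$ exists. For each tree of $G-S$ choose its central edge, or any edge of $G$ at its central vertex. This gives at most $m$ *root edges*, and every vertex outside $S$ is within distance $T-1$ of an end of a root edge.

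Call an edge *uncovered* if both its ends are at distance at least $T$ from all ends of root edges. Uncovered edges lie inside $S$, so by (1) there are at most $m$ of them. We show that w.h.p. every choice of root edges leaves more than $m$ edges uncovered.

We need a sampling estimate. Split $M$ items into blocks of size $b$, and choose a uniform subset of $yM$ items. For fixed $\xi>0$,
$$\mathbb P\big(\text{fewer than }(1-\xi)y^bM\text{ items lie in fully chosen blocks}\big)\le2e^{-cy^bM}, \tag{4}$$
where $c=c(\xi,b)>0$. To see this, sample the items independently at rate $(1-\xi/2b)y$. By Chernoff's bound this sample can be coupled to lie inside the uniform subset, except with probability $e^{-cyM}$. Its number of full blocks is binomial, and Chernoff's bound applies again.

Work in the pairing model. Fix $m$ half-edges and take the edges containing them as root edges. Let $V_i$ be the set of vertices within distance $i$ of their ends. At stage $i$ we have exposed the root edges and all edges meeting $V_{i-1}$. Let $M_i$ be the number of unexposed half-edges, and put $U_i=d(N-|V_i|)$ and $y_i=U_i/M_i$. There are $M_T/2$ uncovered edges.

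Put $\alpha_i=2mk^{i+1}/(dN)$. Fix a small $\eta>0$ and choose $i_0$ with $\eta/k<\alpha_{i_0}\le\eta$. For small $\varepsilon_0$ we have $0\le i_0<T$. Deterministically $M_i-U_i\le2mk^{i+1}$ for all $i$, whence
$$M_{i_0}\ge(1-O(\eta))\,dN,\qquad -\ln y_{i_0}\le(1+O(\eta))\,\alpha_{i_0}.$$

Given stage $i$, the remaining pairing is uniform, and $M_{i+1}$ counts those of the $U_i$ half-edges that are paired among themselves. Given their number, these half-edges form a uniform subset of the $U_i$. Then $U_{i+1}$ counts the half-edges at vertices lying entirely in this subset. Applying (4) with $b=2$ and with $b=d$, we obtain, outside the exceptional events,
$$M_{i+1}\ge(1-\xi)\,y_i^2M_i,\qquad y_{i+1}\ge(1-\xi)^{k+1}y_i^k .$$
We use the first inequality for $i_0\le i<T$ and the second for $i_0\le i<T-1$, with $\xi=\eta^2$. They give $-\ln y_i\le(1+O(\eta))\alpha_i$, and then
$$\ln\frac{M_T}{dN}\ge-O(\eta)-(1+O(\eta))\frac{2\alpha_T}{k-1}.$$
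By (3), for small $\eta$ this implies $M_T\ge2\Lambda$, where $\Lambda=m(N/m)^{\delta/2}>m$.

The same bounds show that $y^bM\ge\Lambda$ in each application of (4), provided that the earlier applications succeeded. The total failure probability is therefore at most $4Te^{-c\Lambda}$. There are at most $(edN/m)^m\le e^{c\Lambda/2}$ choices of the $m$ half-edges if $\varepsilon_0$ is small. Since $\Lambda\ge N^{\delta/2}$ and $T=O(\ln N)$, a union bound and (F1) finish the proof. ∎

## IV. Construction of fast contagious sets

In this section $k=l=2$. We prove the following converse to Proposition 1.

**Proposition 2.** *For $\delta,\zeta>0$ there is an $\varepsilon_0>0$ such that the following holds for large $N$. Suppose that $1\le m\le\varepsilon_0N$, that $m\equiv N/2\pmod2$, and that*
$$\tfrac83\,2^T m\ge(1+\delta)\,N\ln\frac Nm. \tag{5}$$
*Then, with probability at least $1-\zeta$, some set of size at most $N/4+m/2+\zeta m$ is contagious within time $T$.*

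We first grow $m$ trees at nearly full speed, until they occupy a small fraction of the graph. The rest of the graph is then attached to them by solving a system of parity constraints.

### A. Growing the trunks

**Initial configuration.** Let $G$ be a cubic pairing. We modify it slightly into a pairing $G'$, by exposing pairs in the following order.

1. The first half-edge of each of the vertices $1,\dots,m$ must lead to a new vertex. This creates $m$ disjoint root edges, whose ends have depth 0.
2. The other $4m$ half-edges at these ends must lead to distinct new vertices, called *buds*, of depth 1.
3. The other $8m$ half-edges at the buds must lead to vertices that are neither buds nor ends of root edges.

Whenever the exposed partner is not allowed, we perform a switching with a uniformly chosen allowed half-edge. The partner is then uniform among the allowed ones, and the unexposed pairing remains uniform. Each step needs a switching with probability $O(m/N)$. Hence the set $A$ of vertices involved in switchings satisfies
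$$\mathbb E|A|=O(m^2/N). \tag{6}$$

**The kernel.** We maintain a forest in $G'$, the *trunk*, which initially consists of the root edges. Its outside neighbours are the buds, each attached to it by one edge. All other vertices are *free*.

Deleting the trunk and suppressing the buds leaves a cubic multigraph $K$ on the free vertices, the *kernel*. An edge of $K$ is *marked* if it stands for a path through one or more buds.

**Growth.** In round $i=1,\dots,r$ we go through the buds of depth $i$ in the order of their labels. If a bud is at that moment the only one on its kernel edge $ab$, we *expand* it: it joins the trunk, and $a,b$ become buds of depth $i+1$. In $K$ this deletes $ab$ and suppresses its two ends. We abort if $a=b$, or if two of the four other half-edges at $a$ and $b$ are paired together in $K$.

The initial law is invariant under permutations of the free half-edges. No decision is affected by permuting the half-edges that are still free after it. Therefore, given the history and the pairs among non-free half-edges, **$K$ is a uniform pairing, and its marked edges occupy uniformly random distinct positions.**

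Fix a small $\eta>0$ and choose $r$ with $\eta/2<m2^r/N\le\eta$. There are at most $4m2^r$ expansions, and $K$ always has at least $N/2$ vertices. Each expansion aborts with probability $O(1/N)$, so the total probability of aborting is $O(\eta)$.

Let $a_i$ count the buds of depth $i$ that are alone on their edge after round $i-1$, so that $a_1=4m$. Call an expansion a *collision* if its edge is adjacent to another marked edge. A collision can spoil its own two new buds and at most four other marked edges. If $X_i$ is the number of collisions in round $i$, then
$$2a_i-10X_i\le a_{i+1}\le2a_i .$$
During round $i$ there are at most $4m2^i$ marked edges, so $\mathbb EX_i=O(m^24^i/N)$. Thus $\sum_{i\le r}2^{r-i}X_i$ has mean $O(\eta)\,m2^r$.

By Markov's inequality, with probability $1-O(\sqrt\eta)$ the process does not abort and $a_{r+1}\ge(1-\sqrt\eta)\,4m2^r$. The final fraction $\rho$ of marked edges in $K$ then satisfies
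$$\rho\ge(1-\sqrt\eta)\,\frac83\,\frac{m2^r}{N}\ge\eta . \tag{7}$$

### B. Orientation of the kernel

Let $K$ be a cubic multigraph on $n$ vertices with some marked edges. A *sign vector* assigns $\pi_e\in\{0,1\}$ to each edge, with $\pi_e=1$ on unmarked edges and $\sum_e\pi_e\equiv n\pmod2$. A *solution* assigns a value 0 or 1 to each half-edge so that:

* the two values on an edge $e$ add up to $\pi_e$ modulo 2;
* the three values at each vertex have an odd sum.

The value 1 means "outgoing", so every unmarked edge receives a direction. A *source* is a vertex with three outgoing half-edges. A *ray* is a directed walk along unmarked non-loop edges that contains no source.

**Proposition 3.** *For $\rho_0,\beta\in(0,1)$ there are $J_0$, $C_0$ and $n_0$ with the following property. Let $K$ be a uniform cubic pairing on $n\ge n_0$ vertices, in which a uniformly chosen fraction $\rho\ge\rho_0$ of the edges is marked. Let $J\ge J_0$. Then there are an event $\mathcal E$ of probability at least $1-\beta$ and a vertex set $Z$ with*
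$$\mathbb E\big[\,|Z|\,\mathbb 1_{\mathcal E}\big]\le C_0\,n\,\exp\big(-(1-\beta)\rho\,2^{J+2}\big), \tag{8}$$
*such that on $\mathcal E$ every sign vector has a solution in which each ray avoiding $Z$ has at most $J$ vertices.*

The proof is given in the Appendix.

### C. From the orientation to a contagious set

*Proof of Proposition 2.* Choose $\eta$ and $\beta$ small in terms of $\zeta$, and such that $(1-\beta)(1-\sqrt\eta)(1+\delta)\ge1+\delta/2$. Run the growth process and assume (7).

Let $\pi_e$ be one plus the number of buds on $e$, modulo 2. A trunk component with $s$ vertices has $s+2$ buds, so there are $(N-n)/2+m$ buds in total. Hence
$$\sum_e\pi_e\equiv\frac{3n}2+\frac{N-n}2+m\equiv n\pmod 2,$$
and $\pi$ is a sign vector.

Put $J=T-r-2$. By (5) and (7),
$$(1-\beta)\rho\,2^{J+2}\ge(1+\delta/2)\ln(N/m).$$
In particular $J\ge J_0$ when $\varepsilon_0$ is small. Apply Proposition 3 with $\rho_0=\eta$, and orient $G'$ as follows.

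* Root edges are left unoriented.
* Every other trunk vertex, and every bud, points to its parent in the trunk.
* Edges at free vertices are oriented according to the solution.
* The two remaining edges at a bud are both incoming or both outgoing.

The choice of $\pi$ makes the last two rules compatible. The $2m$ ends of root edges have out-degree 0, and all other vertices have out-degree 1 or 3. Let $S_0$ be the set of vertices of out-degree 3. Summing out-degrees gives $3N/2-m=N-2m+2|S_0|$, that is,
$$|S_0|=N/4+m/2 .$$

Suppose that $G$ is simple, and put $S=S_0\cup Z\cup A$. A vertex outside $S$ has the same edges in $G$ as in $G'$. It therefore carries no loop and has two distinct in-neighbours.

A directed walk outside $S$ consists of at most $J$ free vertices, then at most one bud, then at most $r+1$ trunk vertices. It thus has at most $T$ vertices. By induction, a vertex is active at time $t$ if all such walks ending there have at most $t$ vertices. So $S$ is contagious within time $T$.

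By (6) and (8), the mean of $|A|+|Z|$ on the good events is at most $m\big(O(m/N)+C_0(m/N)^{\delta/2}\big)$. For small $\varepsilon_0$, Markov's inequality makes the probability that $|A|+|Z|>\zeta m$ as small as we wish. The other failure probabilities add up to $O(\sqrt\eta)+\beta$. By (F1), conditioning on simplicity multiplies them by a bounded factor. ∎

### D. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* For $k=2$ the left side of (3) equals $\frac832^Tm$. Proposition 1 therefore excludes every $T\le t-\delta$.

For the upper bound take $T=\lceil t+\delta\rceil$, a small $\zeta>0$, and $m'=m-2\lfloor\zeta m\rfloor$. Then (5) holds for $m'$, with some fixed positive constant in place of $\delta$. With probability at least $1-\zeta$, Proposition 2 gives a set that is contagious within time $T$. Its size is an integer, so it is at most
$$N/4+m'/2+\lfloor\zeta m\rfloor=N/4+m/2 .$$
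Adding seeds does not slow the dynamics, and $\zeta$ is arbitrary. ∎

*Proof of Theorem 2.* Fix a large $T$ and take
$$m=a\,\frac{(k^2-1)\ln k}{4k}\,T\,k^{-T}N+O(1),$$
where $a>0$ is a constant. Then $\ln(N/m)=(1+o(1))\,T\ln k$ as $T\to\infty$. If $a<1$, Proposition 1 applies, and (1) gives the stated lower bounds.

If $k=2$ and $a>1$, Proposition 2 gives $\theta_{\min}(G,T)\le\frac14+(\frac12+\zeta)\frac mN$ with probability at least $1-\zeta$. Define the dynamics on multigraphs by counting neighbours with multiplicity. A switching changes $N\theta_{\min}(G,T)$ by at most 4, because the vertices involved can be added to the seeds. By (F5) and (F1) the bound therefore holds w.h.p., up to $o(1)$, and so it holds in expectation. Finally let $a\to1$ and $\zeta\to0$. ∎

## V. The large $T$ limit for arbitrary thresholds

The argument adapts the fragmentation idea of Janson and Thomason [18] to the order of activation.

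*Proof of Theorem 3.* Put $\kappa=\varepsilon/3$ and take $\gamma<1$ from (F2). Let $S$ be a contagious set of minimal size. Order the other vertices so that each has at least $l$ neighbours that are in $S$ or earlier in the order. Cut this list into at most $2/\gamma$ blocks of at most $\gamma N$ consecutive vertices.

Consider a connected component, with $s>1/\kappa$ vertices, of the graph induced by a block. Its cycle rank is less than $\kappa s+1<2\kappa s$, so deleting at most $2\kappa s$ vertices turns it into a forest. Root this forest, and repeatedly delete a lowest vertex whose subtree has more than $1/\kappa$ vertices. After at most $\kappa s$ such deletions, all pieces have at most $1/\kappa$ vertices.

Add all the deleted vertices to $S$; there are at most $\varepsilon N$ of them. Once the earlier blocks are active, the earliest inactive vertex of each piece activates at the next step. Each block thus takes at most $1/\kappa$ steps, and $T=\lceil2/(\gamma\kappa)\rceil$ suffices. ∎

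## VI. Conclusions and perspectives

In a random cubic graph, the speed of nearly minimal contagious sets is governed by a covering problem. Apart from an excess-sized number of edges, every edge must come within reach of the centre of an inactive tree. The other constraints, namely that the trees be induced and the seeds almost independent, cost nothing at leading order. The correction in Theorem 2 is the packing correction of (2) multiplied by $\ln 2^T$.

The replica symmetric and 1RSB predictions of [6] therefore cannot be exact at large finite $T$ for $k=l=2$ or $k=l=3$, although their limits are correct. A plausible explanation is that the total entropy of the solutions hides a deficit in the much smaller entropy of their centres. It would be interesting to find a cavity ansatz that detects this deficit.

For $k=l=3$ we have proved only the lower bound $\frac13+(\frac{2\ln3}9-o(1))T3^{-T}$. A matching construction would need out-degrees in $\{1,4\}$, and these cannot be repaired by parity. Theorem 3 also leaves open the true rate of convergence for the other thresholds.

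## Appendix: Proof of Proposition 3

Most of $K$ is close to marked edges in every direction, and there the rays can be kept of bounded length. The exceptional regions are rare, and inside them the rays will follow shortest routes to marked edges.

Throughout, $R$ is a large constant depending on $\rho_0$ and $\beta$. The letter $C$ denotes absolute constants, and $C_R$ denotes constants depending on $R$. Given $K$, any set $U$ of edges satisfies
$$\mathbb P(U\text{ contains no marked edge})\le e^{-\rho|U|}. \tag{A1}$$

### 1. Regions far from the marked edges

Let $h$ be a half-edge at a vertex $v$. Its *$j$-cone* is the set of edges on non-backtracking walks of length at most $j$ that leave $v$ by a half-edge other than $h$. Let $\ell(h)$ be the least $j$ for which this cone contains a marked edge. Call $v$ *deep* if $\ell(h)>R$ for one of its half-edges.

By (F2) we may assume that every ball of radius $R$ contains at most one cycle. Every $R$-cone then has at least $2^{R-2}$ edges, since within two steps a walk can enter a branch leading away from the cycle.

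Choose a maximal set of deep vertices at mutual distances greater than $2R$, and call them *base points*. Regard each of them as a one-vertex tree. As long as two trees are within distance $40R$, join a closest pair by a shortest path. The resulting *skeleton trees* have three properties:

* they are more than $40R$ apart;
* a tree with $b$ base points has at most $40Rb$ vertices, and its base points carry $b$ disjoint unmarked $R$-cones;
* every deep vertex is within distance $2R$ of a skeleton tree.

Suppose that the $40R$-neighbourhood of a skeleton tree with $b$ base points contains a cycle. That tree then lies in a connected unicyclic subgraph with at most $121Rb$ vertices.

The expected number of connected unicyclic subgraphs of $K$ with $s$ vertices is at most $C^s$. Indeed there are at most $C^s$ shapes, including the choice of half-edges, and $n^s$ placements. The $s$ required pairs are present with probability at most $(3n-2s)^{-s}\le n^{-s}$. By (A1), the event just described has probability at most
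$$o(1)+\sum_{b\ge1}C^{Rb}\exp(-\rho_0\,b\,2^{R-2}),$$
which is less than $\beta/2$ for large $R$ and $n$.

Let $\mathcal E$ be the event that this does not occur and that (F2)–(F4) hold with the constants used in this Appendix. These constants depend only on $R$, so $\mathbb P(\mathcal E)\ge1-\beta$ for large $n$. From now on we work on $\mathcal E$.

A *centre* is a skeleton tree or a cycle of length at most $10R$. Its *zone* is its $10R$-neighbourhood. On $\mathcal E$, distinct centres are more than $30R$ apart, and a zone contains no cycle other than its centre. For a centre $\Sigma$, let $X_\Sigma$ be its $(2R+1)$-neighbourhood.

### 2. The solution near the centres

**The outward rule.** Let $\Sigma$ be a skeleton tree. Choose an *origin* $o\in X_\Sigma$, to be specified below, and make it a source. Process the other vertices of $X_\Sigma$ in order of their distance from $o$. At a vertex $v$, let $h_v$ be the half-edge leading towards $o$. Its value is already forced by the constraint on its edge.

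* If this value is 1, make $v$ a source.
* If it is 0, give the value 1 to the first half-edge of a walk realizing $\ell(h_v)$, and the value 0 to the remaining half-edge.

Whenever a processed vertex that is not a source points along an unmarked edge to an unprocessed vertex, process that vertex by the same rule. Let $P_\Sigma$ be the set of all processed vertices.

The quantity $\ell(h_v)$ decreases by one at each step of a ray. A ray starting at $v\in P_\Sigma$ therefore stays in $P_\Sigma$ and has at most $\ell(h_v)$ vertices. Vertices of the zone at distance greater than $2R$ from $\Sigma$ are not deep. Hence $P_\Sigma$ lies within distance $3R$ of $\Sigma$, and a ray entering it from outside has at most $R$ further vertices.

**Cycles.** Let $\Sigma$ be a cycle. Give its half-edges values that satisfy the edge constraints. If it is unmarked and is not a loop, choose them so that it is not a directed cycle. Fix the third half-edge at each of its vertices by parity, and continue by the outward rule. The zone contains no deep vertex. Thus rays in $P_\Sigma$ have at most $11R$ vertices, and the other conclusions of the previous paragraph still hold.

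**Choice of the origin.** Return to a skeleton tree $\Sigma$, and assume $J\ge R$. Call a half-edge $h$ at a vertex $v\in X_\Sigma$ *critical* if $\ell(h)>J$. We want an origin for which no $h_v$ is critical.

If $h$ is critical, all vertices reached in its cone within $J-R$ steps are deep. Its $J$-cone therefore stays within distance $3R$ of $\Sigma$. Since the zone is a tree, this cone has exactly $2^{J+1}-2$ edges.

Delete the edge containing $h$ from the zone, and let $A_h$ be the component containing $v$. It contains the $J$-cone of $h$. If $o\in A_h$, then $h$ does not lead towards $o$.

Suppose that the subtrees $A_h$, for $h$ critical, intersect pairwise. Each of them also meets the subtree $X_\Sigma$. By the Helly property of subtrees they have a common vertex in $X_\Sigma$, which we take as the origin. Every ray in $P_\Sigma$ then has at most $J$ vertices.

Otherwise there are two disjoint unmarked $J$-cones. In this case choose the origin arbitrarily and put all of $X_\Sigma$ into $Z$. Rays in $P_\Sigma\setminus X_\Sigma$ have at most $R$ vertices.

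**The size of $Z$.** Given $K$, there are at most $nC^{Rb}$ ways to choose a possible skeleton tree together with half-edges at its $b$ base points. There are at most $(C_Rb)^2$ choices for the two critical half-edges, and $|X_\Sigma|\le C_Rb$. The number of edges required to be unmarked is at least
$$\max\big(b\,2^{R-2},\,2^{J+2}-4\big)\ge\beta\, b\,2^{R-2}+(1-\beta)(2^{J+2}-4).$$
By (A1),
$$\mathbb E\big[|Z|\mathbb 1_{\mathcal E}\big]\le n\,e^{4-(1-\beta)\rho2^{J+2}}\sum_{b\ge1}(C_Rb)^3\,C^{Rb}\,e^{-\beta\rho_0b2^{R-2}} .$$
The series converges for large $R$, which proves (8).

### 3. The solution in the rest of the graph

Let $P$ be the union of the sets $P_\Sigma$, and let $B$ be its complement. The set $B$ contains no deep vertex and no cycle of length at most $10R$. Within a zone, it consists of trees that each hang from $P$ by one edge. We construct a connected subgraph on $B$ whose values can be changed freely without creating long rays.

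**Gates.** A *gate* is a marked edge whose ends are both at distance at least 2 from $P$. Let $B_0$ be the graph induced on $B$, with the gates deleted. We claim that from every $v\in B$, at least three half-edges of gates can be reached within $R+1$ steps in $B_0$.

Start three walks from $v$ as follows.

* If $v$ is at distance greater than $R+2$ from $P$, take one step in each of the three directions.
* If $v$ is adjacent to $P$, take two steps away from $P$, in three different ways.
* Otherwise, take one step away from $P$ in each of the two possible ways. For the third walk, take one step towards $P$ and then one step away from it, without backtracking.

Since no vertex of $B$ is deep, each walk can be continued without backtracking so as to traverse a marked edge within $R$ more steps. That edge is a gate. The first gates on the three walks are distinct, because the walks can share only edges at a neighbour of $P$, and these are not gates. This proves the claim.

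**Cells.** Choose a maximal set of vertices at mutual $B_0$-distances greater than $2R+2$. Partition $B$ into *cells* by a simultaneous breadth-first search in $B_0$ from these vertices.

Each cell is connected in $B_0$ and has radius at most $2R+2$. It therefore has at most $C_R$ vertices and induces a tree in $K$. It also contains the $B_0$-ball of radius $R+1$ about its starting vertex, so at least three gates leave it.

Colour the cells with at most $C_R$ colours, so that adjacent cells have different colours. Let $L$ be a constant, depending only on $R$, that bounds the number of colours times the largest size of a cell.

**Connectivity.** Let $Q$ consist of the cell trees and the gates. A component of $Q$ with $q$ cells and $s\le C_Rq$ vertices has at least $s-q+3q/2$ edges. By (F2) it has more than $\gamma n$ vertices, where $\gamma=\gamma(R)>0$. Thus $Q$ has fewer than $1/\gamma$ components.

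Split these components into two nonempty groups, with vertex sets $W$ and $B\setminus W$, where $|W|\le n/2$. Let $f$ be the number of edges between the two groups.

For each edge from $W$ to $P$, consider the tree of depth $R$ that extends away from $P$, starting at its end in $W$. These trees are disjoint and lie in $B$. At most $2^{-R}|W|$ of them are contained in $W$, and each of the others contains one of the $f$ edges. By (F4),
$$c_0|W|\le2f+2^{-R}|W| ,$$
so that $f\ge c_0\gamma n/4$ for large $R$.

By (F3), one of these $f$ edges lies on no cycle of length at most $L/\gamma$. We can therefore make $Q$ connected by adding fewer than $1/\gamma$ edges with this property. We call them *links*.

**Assignment of values.** On edges between $P$ and $B$ the values are already forced. Direct every unmarked edge between two cells towards the larger colour. Give all the remaining edges any values that satisfy their edge constraints.

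All vertices of $P$ have odd sums, and $\sum_e\pi_e\equiv n\pmod 2$. Hence the number of vertices with an even sum is even, and they all lie in $B$. Pair them up. For each pair, choose a path joining them in $Q$ together with the links, and flip both values on every edge of this path. This preserves the edge constraints and makes all the vertex sums odd, so we have a solution.

**Length of the rays.** A ray never crosses a gate. As long as a ray in $B$ uses no link, it follows a path inside each cell and changes cell only towards a larger colour. It then has at most $L$ vertices.

A directed cycle of unmarked edges in $B$ would therefore use a link and have length at most $L/\gamma$. The choice of the links excludes this. Consequently a ray uses each link at most once, and it has at most $(1+1/\gamma)L$ vertices in $B$. If it then enters $P$, it stays there and has at most $R$ further vertices.

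Together with the bounds of part 2, this proves Proposition 3 with $J_0=\lceil(1+1/\gamma)L\rceil+11R$. ∎
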